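# Discretization Invariance of Nested Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-neutral prices in the Black–Scholes model do not depend, in the limit, on the tree or the observation dates used to compute them. This paper determines when the same is true for nested risk measures. We consider bounded Lipschitz payoffs and an arbitrary family of law invariant convex risk measures, indexed by the length of the period. The nested values have a limit that is independent of the discretization and continuous at maturity if and only if the premium for a small risk depends asymptotically on its variance alone. The scaled Entropic Value-at-Risk has this property. Spectral risk measures have it only if their limit is risk-neutral.

Under a finiteness and a tail condition we find all possible limits. They fill the interval between two $g$-expectations, and each is attained both along scenario trees and by observing the model at stopping times. We also show that moment-matched trees with equidistant dates and vanishing mesh give the correct price for all divisible families of order at most two if and only if they converge in nested distance.

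**Classification:** 91G70, 60F17, 90C15

## 1 Introduction

This paper asks whether the risk of a position in continuous time is determined by the model and the risk measure, or whether it also depends on how the model is discretized. For the expectation, Donsker's invariance principle settles the matter. We characterize the law invariant convex risk measures whose nested compositions obey such a principle.

The question comes from Pichler and Schlotter (2020a). They introduce *divisible* families of coherent risk measures in order to obtain decisions that do not depend on the discretization. On deterministic grids they derive a risk generator with the additional term $s_\rho|\sigma\,\partial_x(\cdot)|$, and they interpret $s_\rho$ as a Sharpe ratio. They also notice a discrepancy. The mean semi-deviation of level $\beta\sqrt{\Delta t}$ has the coefficient $\beta/\sqrt{2\pi}$ in the Black–Scholes model, but $\beta/2$ in the limit of the binomial model.

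Earlier limit theorems fix either the discretization or the limiting generator. Stadje (2010) obtains $g$-expectations from rescaled convex risk measures on Bernoulli random walks. Madan et al. (2017) treat spectral risk measures on lattices, and Pelsser and Salahnejhad Ghalehjooghi (2016) treat actuarial premium principles along diffusions. Briand et al. (2002) prove robustness of backward equations with a given driver. Blessing et al. (2023) derive convergence of convex monotone semigroups from convergence of their generators, see also Fuhrmann et al. (2026). Kupper and Schachermayer (2009) show that time consistency and law invariance over the whole horizon leave only entropic risk measures. Nested risk measures satisfy a weaker, adapted form of law invariance, which characterizes them in discrete time (Beiglböck et al., 2026).

We let the discretization vary over all trees and observation schemes that match the first two conditional moments asymptotically and satisfy a Lyapunov condition. Our main result, Theorem 12, states that a common limit, continuous at maturity, exists for bounded Lipschitz payoffs exactly if small risks $Y$ over a period of length $h$ are valued as
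$$\rho_h(Y)=\mathbb E Y+h\,g\Big(\sqrt{\operatorname{Var}Y/h}\Big)+o(h).$$
No scaling, domination or smoothness of the family is assumed. For coherent families $g$ is linear, so the premium is a multiple of the standard deviation. Independence of the discretization thus forces the Sharpe ratio. The condition is already necessary for European options on random walks. It is sufficient for path-dependent options on any number of assets, observed at stopping times.

Theorem 10 describes the limits when the condition fails. It requires a finiteness and a tail condition, which hold for divisible families of order at most two. The limits then fill an interval with explicit endpoints. For the mean semi-deviation the coefficient ranges over $[0,\beta/2]$, which contains the two values above. For every spectral family meeting these conditions, suitable binomial trees remove the risk premium altogether.

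We then exchange the roles of the risk measure and the tree. Theorem 17 shows that convergence in the nested distance of Pflug and Pichler (2012) is necessary and sufficient for equidistant, moment-matched trees to be consistent with all divisible families of order at most two. Section 6 treats American options and optimal control for coherent families.

Our convergence proofs compare the recursion with smooth sub- and supersolutions, in the spirit of Barles and Souganidis (1991). The largest premium per unit of standard deviation, which governs our upper limit, also appears in the theorem of De Meyer (2010) on martingales of maximal variation.

## 2 Preliminaries on risk measures

Throughout, $(\rho_h)_{h>0}$ is a family of functionals on the bounded random variables (losses) of an atomless probability space. Each satisfies the following axioms.

- **A1.** Monotonicity: $\rho_h(Y)\le\rho_h(Y')$ if $Y\le Y'$.
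- **A2.** Translation equivariance: $\rho_h(Y+c)=\rho_h(Y)+c$ for $c\in\mathbb R$, and $\rho_h(0)=0$.
- **A3.** Convexity.
- **A4.** Law invariance.

The family is *coherent* if every $\rho_h$ is also positively homogeneous. We put $\rho_0:=\mathbb E$ and assume that $\rho_h(Y)$ is a Borel function of $h$ and the law of $Y$. Only small $h$ matter, and examples are specified for small $h$ only.

The axioms imply that $\rho_h$ is monotone in convex order (Jouini et al., 2006; Föllmer and Schied, 2016, Section 4.5). In particular, for every $\sigma$-algebra $\mathcal G$,
$$\mathbb EY\le\rho_h\big(\mathbb E(Y\mid\mathcal G)\big)\le\rho_h(Y).\tag{1}$$
Every convex functional $R$ satisfies
$$R(Y')-R(Y)\le\tfrac1K\Big(R\big(Y+K(Y'-Y)\big)-R(Y)\Big),\qquad K\ge1.\tag{2}$$

Following Pichler and Schlotter (2020a), a coherent family on $L^p$ is *divisible of order $p$* if
$$\lim_{h\downarrow0}\frac{\rho_h(\sqrt h\,G)}h=s_\rho\quad\text{and}\quad\rho_h(Y)\le C\sqrt h\,\|Y\|_p\tag{3}$$
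for $G$ standard normal and all centered $Y$.

### 2.1 Discretizations and nested risk measures

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$.

**Definition 1 (Discretization).** A *discretization* $\mathcal P$ consists of a filtration $(\mathcal F_i)_{i=0}^N$ with $\mathcal F_0$ trivial, random dates $0=\tau_0\le\dots\le\tau_N=T$ and a continuous $\mathbb R^d$-valued process $B$ with $B_0=0$. The date $\tau_i$ and the path of $B$ up to $\tau_i$ are $\mathcal F_i$-measurable. Write $\mathbb E_i:=\mathbb E(\cdot\mid\mathcal F_i)$ and
$$\theta_i:=\tau_i-\tau_{i-1},\quad h_i:=\mathbb E_{i-1}\theta_i,\quad\xi_i:=B_{\tau_i}-B_{\tau_{i-1}},\quad\xi_i^*:=\max_{\tau_{i-1}\le t\le\tau_i}|B_t-B_{\tau_{i-1}}|.$$
The *mesh* $\|\mathcal P\|$ is the smallest $\delta$ such that, almost surely for all $i$,
$$\theta_i\le\delta,\quad|\mathbb E_{i-1}\xi_i|\le\delta h_i,\quad|\mathbb E_{i-1}\xi_i\xi_i^\top-h_iI|\le\delta h_i,\quad\mathbb E_{i-1}(\xi_i^*)^3\le\delta h_i.\tag{4}$$

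Two classes are of particular interest.

- A *tree* has a finite probability space, predictable dates ($\theta_i=h_i$) and exactly matched moments ($\mathbb E_{i-1}\xi_i=0$, $\mathbb E_{i-1}\xi_i\xi_i^\top=h_iI$). Its path $B$ is linear between the dates.
- A *sampling* has $B=W$, observed at stopping times $\tau_i$ of the Brownian filtration, and $\mathcal F_i$ is the information at $\tau_i$. If all $\theta_i\le\delta$, its mesh is $O(\sqrt\delta)$ by the Burkholder–Davis–Gundy inequality.

The centered and normalized log-price of the Cox–Ross–Rubinstein (CRR) model with step $h$ is also a discretization, of mesh $O(\sqrt h)$.

**Definition 2 (Nested risk measure).** For bounded $\mathcal F_N$-measurable $Y$ put $Y_N:=Y$ and $Y_{i-1}:=\rho_{h_i}(Y_i\mid\mathcal F_{i-1})$, where $\rho_{h_i}$ is applied to the conditional law. Then $\rho^{\mathcal P}(Y):=Y_0$.

The risk level of a period is thus set by its expected length. The functional $\rho^{\mathcal P}$ satisfies A1–A3. For a bounded adapted process $U$, backward induction gives
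$$\rho_{h_i}(U_i-U_{i-1}\mid\mathcal F_{i-1})\le0\ \text{ for all }i\quad\Longrightarrow\quad\rho^{\mathcal P}(U_N)\le U_0,\tag{5}$$
and likewise with both inequalities reversed.

A *payoff* is a function $F$ of continuous paths starting at $0$ which, for some $\Lambda$, is bounded by $\Lambda$ and $\Lambda$-Lipschitz in the supremum norm. We write $\rho^{\mathcal P}(F):=\rho^{\mathcal P}(F(B))$. Black–Scholes log-prices are affine in $W$, so payoffs include puts on a stock, on a basket, on an average and on a running minimum.

### 2.2 Risk measures in continuous time

Let $g_t(z)$ be a deterministic driver that is $L$-Lipschitz in $z$ and vanishes at $0$. The *$g$-expectation* $\mathcal E^g(Y)$ is the initial value of the solution of
$$Y_t=Y+\int_t^Tg_r(Z_r)\,dr-\int_t^TZ_r\,dW_r .$$
We write $\mathcal E_t^g$ if the horizon is $t$ instead of $T$. The $g$-expectation is monotone, translation equivariant and recursive, and
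$$|\mathcal E^g(Y)-\mathcal E^{g'}(Y')|\le e^{L^2T/2}\|Y-Y'\|_2+\int_0^T\sup_z|g_t(z)-g'_t(z)|\,dt\tag{6}$$
(see El Karoui et al., 1997).

For a payoff with constant $\Lambda$, the value $\mathcal E^g(F):=\mathcal E^g(F(W))$ depends only on the values of $g$ for $|z|\le\Lambda$ (cf. Cheridito and Nam, 2014, and the appendix). It is therefore also defined for locally Lipschitz drivers. If $g$ is a function on $[0,\infty)$, then $\mathcal E^g$ refers to the driver $g(|z|)$. For a number $s$, $\mathcal E^s$ refers to $s|z|$. This is the risk-averse ask price of Pichler and Schlotter (2020a).

## 3 The risk-averse limits of discrete models

The *premium* per unit of time,
$$\Pi_h(Y):=\frac{\rho_h(Y)-\mathbb EY}h,$$
is convex, and it is nonnegative by (1). Let $\mathcal C_\delta$ be the set of centered $X\neq0$ with $|X|\le\delta$. For $X\in\mathcal C_\delta$ put
$$G_X(\sigma):=\Pi_h(\sigma X),\qquad h=\mathbb EX^2,\ \sigma\in\mathbb R .$$

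**Definition 3 (Tame families).** For $\sigma\ge0$ let
$$g^-(\sigma):=\lim_{\delta\downarrow0}\inf_{X\in\mathcal C_\delta}G_X(\sigma),\qquad g^+(\sigma):=\lim_{\delta\downarrow0}\sup_{X\in\mathcal C_\delta}G_X(\sigma).$$
The family is *tame* if $g^+$ is finite and
$$\rho_{h_n}(K\mathbf 1_{A_n})=o(h_n)\quad\text{whenever }K>0,\ h_n\to0\text{ and }P(A_n)=o(h_n).\tag{7}$$

Finitely valued $X$ suffice in this definition, because every $X\in\mathcal C_\delta$ is a uniform limit of centered, finitely valued variables with the same variance. For coherent families $g^\pm(\sigma)=s^\pm\sigma$ with constants $s^-\le s^+$. Divisible families of order $p\le2$ are tame, since (3) gives $\Pi_h(Y)\le C\sqrt{\operatorname{Var}Y/h}$.

**Definition 4 (Locally mean–variance families).** A *small risk of volatility $\sigma$* is a sequence $(Y_n,h_n)$ with $h_n\to0$, $\sup_n\|Y_n\|_\infty<\infty$ and
$$\mathbb EY_n^2=O(h_n),\qquad\mathbb E|Y_n|^3=o(h_n),\qquad\operatorname{Var}Y_n/h_n\to\sigma^2 .$$
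The family is *locally mean–variance* if there is a finite function $g$ such that $\Pi_{h_n}(Y_n)\to g(\sigma)$ for every small risk of volatility $\sigma\ge0$.

**Lemma 5.** *Let the family be tame.*

*(a) For each $R$ there is $\delta$ such that the functions $G_X$, $X\in\mathcal C_\delta$, have a common Lipschitz constant on $[-R,R]$. The functions $g^\pm$ are locally Lipschitz and vanish at $0$, and $g^+$ is convex.*

*(b) For a small risk of volatility $\sigma$,*
$$g^-(\sigma)\le\liminf\Pi_{h_n}(Y_n)\le\limsup\Pi_{h_n}(Y_n)\le g^+(\sigma).$$

*(c) If $(Y_n,h_n)$ and $(Y_n',h_n)$ are small risks with $\operatorname{Var}(Y_n-Y_n')=o(h_n)$, then $\Pi_{h_n}(Y_n)-\Pi_{h_n}(Y_n')\to0$.*

*Condition (7) is not needed for (a), nor for (b) if $\|Y_n\|_\infty\to0$.*

*Proof.* Each $G_X$ is convex and nonnegative, with $G_X(0)=0$. Since $\mathcal C_\delta=-\mathcal C_\delta$, for small $\delta$ it is bounded by $g^+(2R)+1$ on $[-2R,2R]$. This gives (a).

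We drop the index $h_n$. Suppose first that $\|Y_n\|_\infty\to0$. If $\sigma>0$, write $Y_n-\mathbb EY_n=\sigma_nX_n$ with $\mathbb EX_n^2=h_n$. Then $\sigma_n\to\sigma$, $\|X_n\|_\infty\to0$ and $\Pi(Y_n)=G_{X_n}(\sigma_n)$, so (b) follows from (a). If $\sigma=0$, add to $Y_n$ an independent symmetric variable $\pm\eta\sqrt{h_n}$. By (1), $\limsup\Pi(Y_n)\le g^+(\eta)$, and we let $\eta\to0$.

For a general small risk put $\eta_n:=(\mathbb E|Y_n|^3/h_n)^{1/4}$ and
$$\hat Y_n:=Y_n\mathbf 1\{|Y_n|\le\eta_n\}.\tag{8}$$
Then $P(Y_n\ne\hat Y_n)\le\eta_nh_n=o(h_n)$. Hence $\hat Y_n$ is a small risk of the same volatility, and $\Pi(2(Y_n-\hat Y_n))\to0$ by (7). Convexity and the first case give
$$\limsup\Pi(Y_n)\le\tfrac12g^+(2\sigma).$$
In particular the premiums are bounded, and they tend to zero if $\sigma=0$.

In the situation of (c), inequality (2) and convexity yield
$$\Pi(Y_n')-\Pi(Y_n)\le\tfrac1{2K}\Big(\Pi(2Y_n)+\Pi\big(2K(Y_n'-Y_n)\big)\Big).$$
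Let $n\to\infty$, then $K\to\infty$, and exchange $Y_n$ and $Y_n'$. This proves (c). Applying (c) to $Y_n$ and $\hat Y_n$ completes the proof of (b). ∎

It follows that *a family is locally mean–variance if and only if it is tame and $g^-=g^+$.* One direction is Lemma 5(b). For the other, apply Definition 4 to the small risks $0$, $K\mathbf 1_{A_n}$ and $\sigma X_n$, where $X_n\in\mathcal C_{1/n}$.

### 3.1 The risk generator

A *step of mesh $\delta$* is a pair $(\theta,\xi)$ with $\theta\ge0$ and $h:=\mathbb E\theta>0$ which satisfies (4), with $|\xi|$ in place of $\xi^*$. Its *local driver* is
$$\Gamma(z):=\Pi_h([z\cdot\xi]),\qquad z\in\mathbb R^d,$$
where $[\,\cdot\,]$ denotes the projection onto $[-1,1]$.

For a discretization, $\Gamma_i$ is the local driver of the conditional law of $(\theta_i,\xi_i)$. Statements on $\Gamma_i$ refer to the event $h_i>0$, as the other steps move neither time nor state. We call a function *$C$-smooth* if it is bounded by $C$ together with its partial derivatives up to order three.

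**Proposition 6 (Risk generator).** *Let the family be tame and $C>0$. The following hold as $\delta\to0$, uniformly over steps of mesh $\delta$, $C$-smooth functions $u$, points $(t,x)$, and $|z|,|\sigma|\le C$.*

*(a) $\frac1h\rho_h\big(u(t+\theta,x+\xi)-u(t,x)\big)=\big(u_t+\frac12\Delta u+\Gamma(\nabla u)\big)(t,x)+o(1)$.*

*(b) $g^-(|z|)-o(1)\le\Gamma(z)\le g^+(|z|)+o(1)$.*

*(c) If $X\in\mathcal C_\delta$ satisfies $\mathbb EX^2=h$ and $\mathbb E(z\cdot\xi-\sigma X)^2\le C\delta h$, then $\Gamma(z)=G_X(\sigma)+o(1)$.*

*For steps with $|\xi|\le\delta$, the left side of (a) is at most $u_t+\frac12\Delta u+g^+(|\nabla u|)+o(1)$ even if (7) fails.*

*Proof.* Let $Y:=u(t+\theta,x+\xi)-u(t,x)$ and $z:=\nabla u(t,x)$. Taylor's formula gives
$$\big|Y-\theta u_t-z\cdot\xi-\tfrac12\xi^\top\nabla^2u\,\xi\big|\le C'\big(\theta^2+\theta|\xi|+|\xi|^3\big).$$
Moreover $|Y|\le2C$, $|Y|\le C'(\theta+|\xi|)$ and $|Y-z\cdot\xi|\le C'(\theta+|\xi|^{3/2})$. By (4),
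$$\mathbb EY=h\big(u_t+\tfrac12\Delta u\big)+O(\sqrt\delta\,h),\qquad\mathbb E|Y|^3+\mathbb E(Y-z\cdot\xi)^2=O(\delta h).$$
For bounded $z$ we also have
$$\mathbb E(z\cdot\xi-[z\cdot\xi])^2\le\mathbb E|z\cdot\xi|^3=O(\delta h),\qquad\operatorname{Var}(z\cdot\xi)=h|z|^2+O(\delta h).$$

If one of the assertions failed, it would fail along a sequence with $\delta\to0$ on which $z$ and $\sigma$ converge. Along this sequence $Y$ and $[z\cdot\xi]$, and in (c) also $\sigma X$, are small risks of volatility $\lim|z|$. Their differences have variance $o(h)$. This contradicts Lemma 5. If $|\xi|\le\delta$, then $\|Y\|_\infty\to0$, and Lemma 5(b) applies to $Y$ without (7). ∎

We need one explicit supersolution. Let $\phi\ge0$ be smooth, zero near the origin and constant outside a compact set, and let $\varepsilon>0$. Choose a smooth $\psi\ge\varepsilon$, constant outside a compact set, with
$$\psi(0)=\varepsilon,\qquad\psi\ge\tfrac12\Delta\phi+g^+(|\nabla\phi|)+\varepsilon .$$
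For all sufficiently small $\ell$, the function $v(t,x):=\phi(x)+(\ell-t)\psi(x)$ satisfies
$$v\ge\phi,\qquad v(0,0)=\varepsilon\ell,\qquad v_t+\tfrac12\Delta v+g^+(|\nabla v|)\le-\varepsilon/2\tag{9}$$
on $[0,\ell]\times\mathbb R^d$. It controls the modulus of continuity $w(B,r):=\max_{|t-t'|\le r}|B_t-B_{t'}|$.

**Lemma 7 (Tightness).** *Let the family be tame and $K,\eta>0$. There are $r,\delta>0$ such that $\rho^{\mathcal P}\big(K\mathbf 1\{w(B,r)>8\eta\}\big)\le1$ whenever $\|\mathcal P\|\le\delta$.*

*Proof.* Take $\phi=2K$ on $\{|x|\ge\eta\}$, $\varepsilon:=1/(3T)$, and $\ell\le T$ as in (9). Let $\delta\le\ell/2$. Divide the steps into consecutive cycles, each ending as soon as its duration reaches $\ell/2$. There are at most $2T/\ell+1$ cycles, each of duration at most $\ell$.

Let $E_1$ be the event that, at some date, $B$ has moved by at least $\eta$ since the start of the current cycle. Let $U$ accumulate the increments of $v$, evaluated at the time and the displacement since the start of the cycle. Stop $U$ when $E_1$ occurs. By (9),
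$$U_N\ge2K\mathbf 1_{E_1}-(2T/\ell+1)\varepsilon\ell\ge2K\mathbf 1_{E_1}-1 .$$
For small $\delta$, Proposition 6 and (5) give $\rho^{\mathcal P}(U_N)\le0$. Hence $\rho^{\mathcal P}(2K\mathbf 1_{E_1})\le1$.

Let $E_2:=\{\max_i\xi_i^*>\eta\}$. The variable $2K\mathbf 1\{\xi_i^*>\eta\}-\varepsilon\theta_i$ has conditional mean $-\varepsilon h_i+O(\delta h_i)$ and conditional second moment $O(\delta h_i)$. By Lemma 5(b) with $\sigma=0$, its conditional risk is nonpositive for small $\delta$. Thus (5) gives $\rho^{\mathcal P}(2K\mathbf 1_{E_2})\le\varepsilon T\le1$.

Outside $E_1\cup E_2$, the oscillation of $B$ on each cycle is at most $4\eta$. An interval of length $r:=\ell/2$ is covered by two consecutive cycles, so $w(B,r)\le8\eta$ there. Convexity of $\rho^{\mathcal P}$ gives the assertion. ∎

### 3.2 Dynamic programming

Fix a payoff $F$ with constant $\Lambda$, a number $\varepsilon>0$ and dates $T_j:=jT/k$, $j=0,\dots,k$. Let the driver $g$ equal $g_j$ on $(T_{j-1},T_j]$, where $g_j$ is $L$-Lipschitz and $g_j(0)=0$.

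For $y=(y_1,\dots,y_k)$ let $\bar y$ be the piecewise linear path with increment $y_j$ on $[T_{j-1},T_j]$. Define
$$\Phi_k(y):=F(\bar y),\qquad\Phi_{j-1}(y_1,\dots,y_{j-1}):=\mathcal E^{g_j}_{T/k}\big(\Phi_j(y_1,\dots,y_{j-1},W_{T/k})\big).\tag{10}$$
By monotonicity and translation equivariance, each $\Phi_j$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz in each variable.

Lemma 20 in the appendix provides $C$-smooth functions $u_j(t,x)$, $t\le T_j$, with $|\nabla u_j|\le\Lambda$. They depend measurably on the parameters $y_1,\dots,y_{j-1}$, and each of
$$\partial_tu_j+\tfrac12\Delta u_j+g_j(\nabla u_j),\qquad u_j(T_j,y_j)-\Phi_j,\qquad u_j(T_{j-1},0)-\Phi_{j-1}\tag{11}$$
is at most $\varepsilon/k$ in absolute value. The constant $C$ depends only on $\Lambda,L,\varepsilon,k,d,T$.

Now let $\|\mathcal P\|\le\delta\le T/(2k)$. Put $i_0:=0$ and $i_j:=\min\{i:\tau_i>T_j-\delta\}$, so that $T_j-\delta<\tau_{i_j}\le T_j$. The steps $i_{j-1}<i\le i_j$ form *window $j$*. Insert the parameters $y_j:=B_{\tau_{i_j}}-B_{\tau_{i_{j-1}}}$, and for a step $i$ of window $j$ put
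$$z_i:=\nabla u_j\big(\tau_{i-1},\,B_{\tau_{i-1}}-B_{\tau_{i_{j-1}}}\big).$$
The vector $z_i$ is determined by the steps before $i$.

**Proposition 8 (Verification).** *Let the family be tame and $\Lambda,L,\varepsilon>0$. For every sufficiently large $k$ there is $\delta_0>0$ with the following property. If $\|\mathcal P\|\le\delta\le\delta_0$ and $\Gamma_i(z_i)\le g_j(z_i)+\varepsilon$ for all steps $i$ of all windows $j$, then*
$$\rho^{\mathcal P}(F)\le\mathcal E^g(F)+(5+3T)\varepsilon .$$
*If instead $\Gamma_i(z_i)\ge g_j(z_i)-\varepsilon$, then $\rho^{\mathcal P}(F)\ge\mathcal E^g(F)-(5+3T)\varepsilon$.*

*Proof.* By recursivity, $\Phi_0$ is the $g$-expectation of $F$ evaluated at the linear interpolation of $W$. By (6), $|\Phi_0-\mathcal E^g(F)|\le\varepsilon$ for large $k$.

Since $\|B-\bar y\|_\infty\le w(B,2T/k)$, we have
$$|F(B)-\Phi_k(y)|\le8\Lambda\eta+2\Lambda\mathbf 1\{w(B,2T/k)>8\eta\}.$$
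Apply (2), and Lemma 7 with the constant $2\Lambda K$. For large $k$ and small $\delta$ this gives
$$|\rho^{\mathcal P}(F)-\rho^{\mathcal P}(\Phi_k(y))|\le8\Lambda\eta+(2\Lambda+1)/K .$$
We choose $\eta$ and $K$ beforehand so that the right side is at most $\varepsilon$.

Let $M$ start at $0$ and accumulate, in window $j$, the increments of $u_j(\tau_i,B_{\tau_i}-B_{\tau_{i_{j-1}}})$. By (11), for every $J\le k$ and small $\delta$,
$$\Big|M_{i_J}-\sum_{j\le J}(\Phi_j-\Phi_{j-1})\Big|\le2\varepsilon+2kC\delta\le3\varepsilon .\tag{12}$$
Apply Proposition 6(a) to $u_j(t,x)-3\varepsilon t$. By (11) and the hypothesis, the increments of $M_i-3\varepsilon\tau_i$ up to $i_k$ have nonpositive conditional risk for small $\delta$. Hence $\rho^{\mathcal P}(M_{i_k})\le3\varepsilon T$ by (5). Adding the errors proves the first assertion. The second follows in the same way with $M_i+3\varepsilon\tau_i$. ∎

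**Corollary 9.** *Let the family be tame and $\|\mathcal P_n\|\to0$. Suppose the local drivers of $\mathcal P_n$ converge to a locally Lipschitz function $g\colon\mathbb R^d\to\mathbb R$, uniformly over all steps and scenarios and on bounded sets. Then $\rho^{\mathcal P_n}(F)\to\mathcal E^g(F)$ for every payoff $F$.*

### 3.3 The range of limits

**Theorem 10 (Range of limits).** *Let the family be tame and let $F$ be a payoff. The set of limit points of $\rho^{\mathcal P}(F)$ as $\|\mathcal P\|\to0$ is*
$$\big[\mathcal E^{g^-}(F),\ \mathcal E^{g^+}(F)\big].$$
*Every point of this interval is a limit along trees, and also a limit along samplings.*

*Proof.* We use the Lipschitz drivers $g^\pm(|z|\wedge\Lambda)$. Propositions 6(b) and 8 show that all limit points lie in the interval.

Let $c$ belong to the interval and let $\varepsilon>0$. Consider the drivers that equal $g^+$ on the first $m$ windows and $g^-$ on the others, $m=0,\dots,k$. By (6), consecutive values of $\mathcal E^g(F)$ differ by at most $g^+(\Lambda)T/k$. For large $k$ we can therefore choose $m$ with $|\mathcal E^g(F)-c|\le\varepsilon$.

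Fix $\delta\le\min(\delta_0,\varepsilon)$. By Proposition 8 it suffices to construct a tree and a sampling of mesh at most $\delta$ with
$$|\Gamma_i(z_i)-g_j(z_i)|\le\varepsilon\tag{13}$$
in all windows. As $z_i$ depends only on the past, we can construct one step at a time.

Let $\delta'$ be small compared with $\delta^2$. By Lemma 5(a) there is a finite set of finitely valued variables in $\mathcal C_{\delta'}$ such that, for each $\sigma\in[0,\Lambda]$ and each sign, one of them satisfies $|G_X(\sigma)-g^\pm(\sigma)|\le\varepsilon/2$. At step $i$ select $X$ for $\sigma=|z_i|$ and the sign of the current window. Put $h:=\mathbb EX^2$ and let $e$ be a unit vector with $z_i=\sigma e$.

*Trees.* Put $\theta_i:=h$. Let the coordinates of $\xi_i$, in an orthonormal basis containing $e$, be independent copies of $X$. This step has mesh $O(\delta')$, and $z_i\cdot\xi_i$ has the law of $\sigma X$. Hence (13) holds.

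*Samplings.* Consider the Brownian motion $\tilde W_t:=e\cdot(W_{\tau_{i-1}+t}-W_{\tau_{i-1}})$. By Skorokhod's theorem (Billingsley, 1995, Theorem 37.6) there is a stopping time $\vartheta$ such that $\tilde W_\vartheta$ has the law of $X$, $\mathbb E\vartheta=h$ and $\mathbb E\vartheta^2\le4\,\mathbb EX^4$. Put
$$a:=\mathbb E(\vartheta-\delta')_+\le4\delta'h,\qquad\theta_i:=\min(\vartheta,\delta')+a .$$
We have $a>0$, because Brownian motion can avoid the finite support of $X$ for an arbitrarily long time. Further $\mathbb E\theta_i=h$, $\theta_i\le2\delta'$ and
$$\mathbb E(\tilde W_{\theta_i}-\tilde W_\vartheta)^2=\mathbb E|\theta_i-\vartheta|\le8\delta'h .$$
This step has mesh $O(\sqrt{\delta'})$, and Proposition 6(c) gives (13) for small $\delta'$.

In both constructions the durations are bounded below by a positive constant, so $i_k$ is bounded. We fill the remaining interval $[\tau_{i_k},T]$ with $\lceil\delta/\delta'\rceil$ steps of equal length, using symmetric coins in the case of trees. Steps of length zero make the total number of steps deterministic. ∎

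**Corollary 11.** *Let the family be tame and coherent. If $\rho^{\mathcal P}(F)$ has the same limit along all trees of vanishing mesh, or along all such samplings, for a single nonconstant payoff $F$, then $s^-=s^+$.*

*Proof.* By Theorem 10, $\mathcal E^{s^-}(F)=\mathcal E^{s^+}(F)$. The strict comparison theorem (El Karoui et al., 1997, Theorem 2.2) says that ordered drivers with the same terminal and initial value agree along the solution. Thus $(s^+-s^-)|Z|=0$. As $F(W)$ is not constant, $Z$ does not vanish identically. ∎

## 4 The invariance principle

We now drop the assumption of tameness. For a bounded, centered $X\neq0$ with $h=\mathbb EX^2$ let
$$I_Xf(x):=\rho_h\big(f(x+X)\big).$$
Then $I_X^mf(0)$ is the nested value of the European payoff $f$ on the random walk with $m$ steps distributed as $X$.

**Theorem 12 (Invariance principle).** *For a family of law invariant convex risk measures the following are equivalent.*

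*(i) For all $t>0$ and all bounded Lipschitz $f\colon\mathbb R\to\mathbb R$ there is a number $V_t(f)$ such that*
$$I_{X_n}^{\lfloor t/h_n\rfloor}f(0)\to V_t(f)$$
*for every sequence of centered, finitely valued $X_n$ with $h_n=\mathbb EX_n^2>0$ and $\mathbb E|X_n|^3=o(h_n)$. Moreover, $V_t(f)\to f(0)$ as $t\downarrow0$.*

*(ii) The family is locally mean–variance.*

*(iii) There is a convex $g\colon[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that, in every dimension, for every horizon and every payoff $F$,*
$$\rho^{\mathcal P}(F)\to\mathcal E^g(F)\qquad\text{as }\|\mathcal P\|\to0 .$$

*In (iii) one can take the function $g$ of Definition 4. For coherent families it is $g(\sigma)=s\sigma$.*

The continuity at maturity in (i) excludes degenerate limits, such as the worst-case value $\sup f$.

*Proof.* Theorem 10 shows that (ii) implies (iii). To derive (i) from (iii), complete the random walk to a discretization of $[0,t]$ by one shorter, symmetric coin step. This changes the payoff by $O(\sqrt{h_n})$. Hence $V_t(f)=\mathcal E^g_t(f(W_t))$, which tends to $f(0)$ by (6).

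Assume (i). We prove (ii) in three steps, writing $h$ for $h_n$.

*Step 1: $g^+$ is finite.* Otherwise there are $\sigma>0$ and finitely valued $X_n$ with $\|X_n\|_\infty\to0$ and $G_{X_n}(\sigma)\to\infty$.

Let $R$ be a centered, nondecreasing function of $X_n$. For convex $c$, Chebyshev's covariance inequality gives
$$\mathbb E\,c(\sigma X_n+R)\ge\mathbb E\,c(\sigma X_n)+\mathbb E\big(c'(\sigma X_n)R\big)\ge\mathbb E\,c(\sigma X_n).$$
Monotonicity in convex order therefore shows
$$\Pi_h\big(\varphi(x+X_n)\big)\ge G_{X_n}(\sigma)\quad\text{if }\varphi'\ge\sigma\text{ on }[x-1,x+1]\text{ and }\|X_n\|_\infty\le1.\tag{14}$$

Choose a smooth, compactly supported $f$ with $f'\ge\sigma+1$ on $[-2,2]$. Choose a smooth $b\ge0$, supported in $[-1,1]$, with $|b'|\le1$ and $b(0)>0$. Put $f_\lambda:=f+\lambda b$ for $\lambda\in[0,1]$. By (1), (14) and Taylor's formula,
$$I_{X_n}f_\lambda\ge f_\lambda-Ch+h\,G_{X_n}(\sigma)\mathbf 1_{[-1,1]},$$
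where $C$ depends only on $f$ and $b$.

Let $m:=\lfloor t/h\rfloor$. For large $n$ we have $h\,G_{X_n}(\sigma)\ge\|b\|_\infty/m$, and so $I_{X_n}f_\lambda\ge f_{\lambda+1/m}-Ch$ for $\lambda\le1-1/m$. Iterating gives
$$V_t(f)\ge f(0)+b(0)-Ct\qquad\text{for all }t>0 .$$
This contradicts the continuity at maturity.

*Step 2: condition (7) holds.* Otherwise there are $K,c>0$, $h_n\to0$ and events $A_n$ with $p_n:=P(A_n)=o(h_n)$ and $\rho_{h_n}(K\mathbf 1_{A_n})\ge ch_n$. Let $\phi\ge0$ be smooth, with $\phi=0$ on $[-\frac32,\frac32]$ and $\phi=K+1$ outside $(-2,2)$. We evaluate $\phi$ on two random walks.

First take the symmetric steps $\pm\sqrt h$. By Step 1, the last statement of Proposition 6 applies to the supersolution (9) with $\varepsilon=c/4$ and $\ell=t$. Thus
$$V_t(\phi)\le ct/4\qquad\text{for small }t.\tag{15}$$

Next let $X_n=3$ on $A_n$. On the complement let $X_n=-3p_n/(1-p_n)\pm a_n$ with equal probabilities, where $a_n\sim\sqrt{h_n}$ is chosen so that $\mathbb EX_n^2=h_n$. Then $X_n$ is centered and $\mathbb E|X_n|^3=o(h_n)$.

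Put $C:=1+\frac12\|\phi''\|_\infty$. Choose a smooth $\chi\le c/2$ with $\chi(0)=c/2$ and $\chi=-C$ outside $[-1,1]$, and let $\phi_r:=\phi+r\chi$. We claim that, for small $t$ and large $n$,
$$I_{X_n}\phi_r\ge\phi_{r+h},\qquad0\le r\le t.\tag{16}$$

For $|x|>1$, (1) and Taylor's formula give $I_{X_n}\phi_r(x)\ge\phi_r(x)-Ch=\phi_{r+h}(x)$, provided $t\|\chi''\|_\infty\le2$.

For $|x|\le1$ let $Y:=\phi_r(x+X_n)$. Outside $A_n$ we have $Y=r\chi(x+X_n)$. Its conditional mean $\mu$ on that event satisfies
$$\phi_r(x)-C'th\le\mu\le t\|\chi\|_\infty,$$
where $C'$ depends only on $\chi$. On $A_n$ we have $Y\ge K+1-t\|\chi\|_\infty\ge\mu+K$ for small $t$. Conditioning on $\mathbf 1_{A_n}$ in (1) yields
$$\rho_h(Y)\ge\mu+\rho_h(K\mathbf 1_{A_n})\ge\phi_r(x)+(c-C't)h .$$
This proves (16) once $C't\le c/2$. Iterating (16) gives $V_t(\phi)\ge ct/2$, which contradicts (15).

*Step 3: $g^-=g^+$.* By Steps 1 and 2 the family is tame. Fix $\sigma>0$ and a sign. Choose finitely valued $X_n$ with $\|X_n\|_\infty\to0$ and $G_{X_n}(\sigma)\to g^\pm(\sigma)$. By Lemma 5(a), a subsequence of $G_{X_n}$ converges locally uniformly to a convex function $\gamma$ on $\mathbb R$. Corollary 9 gives $V_t(f)=\mathcal E_t^\gamma(f(W_t))$.

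Let $f$ be smooth and compactly supported with $f'(0)=\sigma$, and put $Af:=\frac12f''+\gamma(f')$. We may take $\gamma$ to be Lipschitz by changing it outside $[-\|f'\|_\infty,\|f'\|_\infty]$. By Itô's formula,
$$\mathcal E_t^\gamma\Big(f(W_t)-\int_0^tAf(W_r)\,dr\Big)=f(0).$$
Together with (6) this shows
$$\lim_{t\downarrow0}\frac{V_t(f)-f(0)}t=\tfrac12f''(0)+g^\pm(\sigma).$$
The left side does not depend on the sign, so $g^-(\sigma)=g^+(\sigma)$. ∎

### 4.1 Families that satisfy the invariance principle

**Proposition 13.** *(a) The Entropic Value-at-Risk*
$$\rho_h(Y)=\inf_{\lambda>0}\tfrac1\lambda\big(\log\mathbb Ee^{\lambda Y}+\tfrac12\beta^2h\big)$$
*with $\beta>0$ is locally mean–variance, with $g(\sigma)=\beta\sigma$.*

*(b) Every convex $g\colon[0,\infty)\to[0,\infty)$ with $g(0)=0$ occurs in Theorem 12.*

The risk measure in (a) is due to Ahmadi-Javid (2012), and its expansion for a fixed random variable is known (Lam, 2016). The construction for (b) follows the good-deal bounds of Cochrane and Saá-Requejo (2000) and the monotone mean–variance preferences of Maccheroni et al. (2009).

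*Proof.* Let $(Y_n,h_n)$ be a small risk of volatility $\sigma$. We may assume it to be centered.

(a) The functions $c_n(\lambda):=\log\mathbb Ee^{\lambda Y_n}/(\lambda h_n)$ are nonnegative and nondecreasing. By Taylor's formula they converge locally uniformly to $\lambda\sigma^2/2$. Hence
$$\Pi_{h_n}(Y_n)=\inf_{\lambda>0}\Big(c_n(\lambda)+\frac{\beta^2}{2\lambda}\Big)\to\beta\sigma .$$

(b) Let $g^*(a):=\sup_{\sigma\ge0}(a\sigma-g(\sigma))$ and
$$\rho_h(Y):=\sup\Big\{\mathbb E(ZY)-h\,g^*\big(\sqrt{\operatorname{Var}Z/h}\big):\ Z\in L^2,\ Z\ge0,\ \mathbb EZ=1\Big\}.$$
This family satisfies A1–A4. The Cauchy–Schwarz inequality gives $0\le\Pi_h(Y)\le g(\sqrt{\operatorname{Var}Y/h})$, which settles the upper bound and the case $\sigma=0$.

For $\sigma>0$ let $a$ be a subgradient of $g$ at $\sigma$. With $\hat Y_n$ from (8), the density
$$Z_n:=1+a\sqrt{h_n}\,\frac{\hat Y_n-\mathbb E\hat Y_n}{\sqrt{\operatorname{Var}\hat Y_n}}$$
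is nonnegative for large $n$. It shows $\liminf\Pi_{h_n}(Y_n)\ge a\sigma-g^*(a)=g(\sigma)$. ∎

### 4.2 Families that violate the invariance principle

Spectral risk measures, the mixtures of Average Values-at-Risk, are additive on comonotone random variables.

**Proposition 14 (Vanishing premium).** *Let $d=1$. Suppose the family is tame and spectral, or divisible of order $p<2$. Then there are binomial trees $\mathcal P_n$ with equidistant dates and $\|\mathcal P_n\|\to0$ such that $\rho^{\mathcal P_n}(F)\to\mathbb EF(W)$ for every payoff $F$. In particular, an arbitrary spectral family satisfies the conditions of Theorem 12 only if its limit is the expectation.*

*Proof.* Let $U$ be uniform on $(0,1)$, $p_j:=4^{-j}$ and
$$X_j:=\frac{\mathbf 1\{U<p_j\}-p_j}{\sqrt{p_j(1-p_j)}}.$$
These variables are comonotone and centered, with unit variance and $\mathbb EX_jX_l\le2^{-|j-l|}$. Hence $S:=X_1+\dots+X_m$ has variance at most $3m$. In the spectral case, for fixed $m$ and small $h$,
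$$\sum_{j\le m}\big(\rho_h(X_j)+\rho_h(-X_j)\big)=\rho_h(S)+\rho_h(-S)\le2(s^++1)\sqrt{3mh}.$$
For some $j\le m$, the variable $X=\sqrt h\,X_j$ therefore satisfies $G_X(z)\le2(s^++1)\sqrt{3/m}\,|z|$.

In the divisible case, $X=\sqrt h\,X_m$ satisfies $G_X(z)\le C\|X_m\|_p|z|$, and $\|X_m\|_p\to0$ because $p<2$.

Take $h=T/n$ and let $m\to\infty$ so slowly that these bounds apply and $\|X\|_\infty\to0$. The local drivers of the random walks with steps $X$ tend to zero, and Corollary 9 applies. The last statement follows because locally mean–variance families are tame. ∎

The table lists the extreme coefficients $s^\pm$ for some common families, together with those of the CRR model and of the Black–Scholes model on a deterministic grid. The Wang transform (Wang, 2000) is the spectral risk measure
$$\rho_h(Y)=\int_0^1q_Y(v)\,\exp\big(\beta\sqrt h\,q_G(v)-\tfrac12\beta^2h\big)\,dv,\tag{17}$$
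where $q$ denotes the quantile function and $G$ is standard normal.

| Family | $s^-$ | CRR | Grid | $s^+$ |
|---|---|---|---|---|
| Semi-deviation of order 1, level $\beta\sqrt h$ | $0$ | $\beta/2$ | $\beta/\sqrt{2\pi}$ | $\beta/2$ |
| Semi-deviation of order 2, level $\beta\sqrt h$ | $0$ | $\beta/\sqrt2$ | $\beta/\sqrt2$ | $\beta$ |
| $(1-\beta\sqrt h)\,\mathbb E+\beta\sqrt h\,\mathsf{AV@R}_{0.95}$ | $0$ | $\beta$ | $\approx2.06\,\beta$ | $\sqrt{19}\,\beta$ |
| Wang transform | $0$ | $\beta\sqrt{2/\pi}$ | $\beta$ | $\beta$ |
| Entropic Value-at-Risk | $\beta$ | $\beta$ | $\beta$ | $\beta$ |

The middle columns follow from Proposition 6(c) and Corollary 9. In the first four rows the bound on $s^+$ is the Cauchy–Schwarz inequality, and the extreme values are approached by two-point or truncated normal laws. Semi-deviations of order $p>2$ have $s^+=\infty$, so they violate the conditions of Theorem 12 as well.

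**Remark 15 (European puts).** For a put on a stock with volatility $\sigma_S$, the value $\mathcal E^s$ is the Black–Scholes price with dividend yield $s\,\sigma_S$ (Pichler and Schlotter, 2020a). Take spot and strike $1$, $T=1$, interest rate $3\,\%$, $\sigma_S=15\,\%$ and the third family with $\beta=0.1$. The limiting ask price is $0.058$ on a deterministic grid and $0.051$ in the CRR model. By Theorem 10, the choice of observation dates can produce any price between $0.045$ and $0.075$.

**Remark 16 (Divisibility and the binomial model).** Divisibility alone does not make the CRR prices converge. Depending on the parity of $\lfloor T/h\rfloor$, let $\rho_h$ be the Wang transform with $\beta=s$ or the semi-deviation of order one with $\beta=s\sqrt{2\pi}$. This family is divisible of order two with $s_\rho=s$. Its CRR coefficient alternates between $s\sqrt{2/\pi}$ and $s\sqrt{\pi/2}$. The convergence statement in Section 4.3 of Pichler and Schlotter (2020a) thus needs an additional hypothesis for general divisible families.

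## 5 Consistency of scenario trees

If the risk measure is not locally mean–variance, the tree has to be chosen with care. We now characterize the trees that work for all divisible families of order at most two.

Let $\mathcal P$ be a tree with $n$ steps of length $h=T/n$. A coupling of the tree with $(W_{ih})_{i\le n}$ is *bicausal* if, given the joint past, the next node and the next Brownian increment each have their original conditional law. The *nested distance* is
$$\mathsf d(\mathcal P):=\inf\Big(\mathbb E\max_{i\le n}|B_{ih}-W_{ih}|^2\Big)^{1/2},$$
where the infimum is over bicausal couplings.

**Theorem 17.** *Let $\mathcal P_n$ be trees with $n$ steps of length $T/n$ and $\|\mathcal P_n\|\to0$. The following are equivalent.*

*(i) $\rho^{\mathcal P_n}(F)\to\mathcal E^{s_\rho}(F)$ for every divisible family of order $p\le2$ and every payoff $F$.*

*(ii) This convergence holds for the Wang transform with one $\beta>0$ and the payoffs $F(\omega)=\tanh(e\cdot\omega_T)$, $|e|=1$.*

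*(iii) $\mathsf d(\mathcal P_n)\to0$.*

Continuity of nested risk measures in nested distance is due to Pichler and Schlotter (2020b). The main point here is the converse.

*Proof.* For divisible families of order $p\le2$, (3) gives
$$|\Pi_h(Y)-\Pi_h(Y')|\le C\sqrt{\operatorname{Var}(Y-Y')/h}.$$
The projection $[\,\cdot\,]$ in the local driver can therefore be omitted, up to $o(1)$. The Wang transform is divisible of order two with $s_\rho=\beta$, so (i) implies (ii).

*(ii) implies (iii).* Let $\mathcal W$ denote the quadratic Wasserstein distance and $\gamma_d$ the standard normal law on $\mathbb R^d$. Let $\mu_i$ be the conditional law of $\xi_i/\sqrt h$. For a unit vector $e$ let $w_i(e)$ be the $\mathcal W$-distance from $\gamma_1$ of the image of $\mu_i$ under $x\mapsto e\cdot x$.

The density in (17) equals $1+\beta\sqrt h\,q_G+O(h)$ in $L^2$. A centered $X$ of unit variance satisfies $\int q_Xq_G=1-\frac12\mathcal W(X,G)^2$. Hence, uniformly for bounded $\sigma\ge0$,
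$$\Gamma_i(\sigma e)=\beta\sigma\big(1-\tfrac12w_i(e)^2\big)+o(1).$$

The function $u(t,x):=\mathbb E\tanh\big(x+\beta(T-t)+\sqrt{T-t}\,G\big)$ is smooth with bounded derivatives and has $u_x>0$. It solves $u_t+\frac12u_{xx}+\beta|u_x|=0$, so $u(0,0)=\mathcal E^\beta(F)$. Put
$$D:=\frac{\beta h}2\sum_{i=1}^nu_x\big((i-1)h,\,e\cdot B_{(i-1)h}\big)\,w_i(e)^2\ \ge0 .$$
The summands are predictable. Proposition 6(a) and (5) give $\rho^{\mathcal P_n}(F(B)+D)\le u(0,0)+o(1)$. By subadditivity and (ii),
$$0\le-\rho^{\mathcal P_n}(-D)\le\rho^{\mathcal P_n}(F(B)+D)-\rho^{\mathcal P_n}(F)\le o(1).$$

For $Y\ge0$ we have $-\rho_h(-Y)=\mathbb E(ZY)$ with a lognormal $Z$ satisfying $\mathbb EZ^{-1}=e^{\beta^2h}$. By the Cauchy–Schwarz inequality, $\mathbb E\sqrt Y\le e^{\beta^2h/2}\sqrt{-\rho_h(-Y)}$. Iterating over the steps gives
$$\mathbb E\sqrt D\le e^{\beta^2T/2}\sqrt{-\rho^{\mathcal P_n}(-D)}\to0 .$$
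Now $u_x$ is bounded away from zero on compact sets, $\|B\|_\infty$ is bounded in probability, and $w_i(e)^2\le2$. We conclude that
$$\frac1n\sum_{i=1}^n\mathbb E\,w_i(e)^2\to0\qquad\text{for every unit vector }e.\tag{18}$$

Consider centered laws on $\mathbb R^d$ with identity covariance for which the spherical average of $w(e)^2$ tends to zero. They are tight, and by the Cramér–Wold theorem their only weak limit point is $\gamma_d$. As their second moments equal those of $\gamma_d$, they converge in $\mathcal W$. Thus for each $\eta>0$ there is $C_\eta$ with
$$\mathcal W(\mu_i,\gamma_d)^2\le\eta+C_\eta\int w_i(e)^2\,de .$$
Averaging (18) over $e$ gives $\frac1n\sum_i\mathbb E\,\mathcal W(\mu_i,\gamma_d)^2\to0$.

Couple the increments optimally at every node. This coupling is bicausal, and $B-W$ is a martingale on the grid. Doob's inequality yields
$$\mathsf d(\mathcal P_n)^2\le4h\sum_i\mathbb E\,\mathcal W(\mu_i,\gamma_d)^2\to0 .$$

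*(iii) implies (i).* Let $\mathcal G_n$ be the linearly interpolated Gaussian random walk. By law invariance, the nested values on $\mathcal P_n$ and on $\mathcal G_n$ do not change when computed in the joint filtration of a bicausal coupling. By (3),
$$\rho_h(Y)\le\mathbb EY+C\sqrt{h\operatorname{Var}Y}\le\sqrt{1+C^2h}\,\|Y\|_2 .$$
Iterating this bound and using subadditivity gives
$$|\rho^{\mathcal P_n}(F)-\rho^{\mathcal G_n}(F)|\le e^{C^2T/2}\Lambda\,\mathsf d(\mathcal P_n).$$
The local drivers of $\mathcal G_n$ converge to $s_\rho|z|$, so Corollary 9 completes the proof. ∎

Under any bicausal coupling, $\mathbb E|B_T-W_T|^2\ge h\sum_i\mathbb E\,\mathcal W(\mu_i,\gamma_d)^2$. Laws with a bounded number of atoms stay away from $\gamma_d$. Hence no sequence of trees with a bounded number of branches per node satisfies the conditions of Theorem 17.

## 6 Decisions under risk

### 6.1 American options

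Let $F(t,\omega)$ be bounded by $\Lambda$ and satisfy
$$|F(t,\omega)-F(t',\omega')|\le\Lambda\big(|t-t'|+\|\omega_{\cdot\wedge t}-\omega'_{\cdot\wedge t'}\|_\infty\big).$$
The discrete and the continuous ask price are
$$A^{\mathcal P}:=\sup_\iota\rho^{\mathcal P}\big(F(\tau_\iota,B)\big),\qquad A^s:=\sup_\tau\mathcal E^s\big(F(\tau,W)\big),$$
where $\iota\le N$ and $\tau\le T$ are stopping times of the respective filtrations. Bid prices are obtained with infima and a change of sign.

**Theorem 18.** *For a tame coherent family, the set of limit points of $A^{\mathcal P}$ as $\|\mathcal P\|\to0$ is $[A^{s^-},A^{s^+}]$. The same holds with infima in place of suprema.*

*Proof.* It suffices to extend Proposition 8, as the proof of Theorem 10 then applies unchanged.

Given $\iota$, let $J$ be the first $j\ge1$ with $i_j\ge\iota$, or $k$ if there is none. Then $i_J$ is a stopping time. With $\Psi_j:=F(T_j,\bar y)$ we have
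$$|F(\tau_\iota,B)-\Psi_J|\le2\Lambda\big(T/k+w(B,2T/k)\big).$$
As in Proposition 8, Lemma 7 and (6) therefore reduce both problems, up to $\varepsilon$, to exercise at the ends of the windows with rewards $\Psi_j$.

Replace (10) by $\Phi_k:=\Psi_k$, $C_{j-1}:=\mathcal E^{g_j}_{T/k}(\Phi_j)$ and $\Phi_j:=\max(\Psi_j,C_j)$ for $1\le j<k$. In (11) and (12), $C_{j-1}$ takes the place of $\Phi_{j-1}$. For every exercise rule $J$,
$$\Psi_J\le C_0+\sum_{j\le J}(\Phi_j-C_{j-1}),$$
with equality for the first $J$ at which $\Phi_J=\Psi_J$.

In continuous time the sum has $g$-expectation zero, so the optimal value is $C_0$. In discrete time the sum is within $3\varepsilon$ of $M_{i_J}$ by (12). The bounds obtained for $\rho^{\mathcal P}(M_{i_k})$ hold equally for the stopped value $M_{i_J}$. This gives both estimates of Proposition 8. For infima, replace the maximum by the minimum and reverse the inequality. ∎

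### 6.2 Optimal control

Let $A$ be a compact set of controls. Let the drift $b$, the diffusion matrix $\Sigma$ and the cost $c$ be bounded and continuous on $\mathbb R^d\times A$, and Lipschitz in $x$ uniformly in $a$. Let $\Psi$ be bounded and Lipschitz. For $h=T/n$ let $\xi=\xi_h(x,a)$ be finitely valued steps with
$$|\mathbb E\xi-hb|+|\mathbb E\xi\xi^\top-h\Sigma\Sigma^\top|+\mathbb E|\xi|^3=o(h)$$
uniformly in $(x,a)$. Define $V_h(T,\cdot):=\Psi$ and
$$V_h(t,x):=\inf_{a\in A}\Big\{h\,c(x,a)+\rho_h\big(V_h(t+h,x+\xi_h(x,a))\big)\Big\}.$$

**Theorem 19.** *Let the family be coherent and locally mean–variance, with $g(\sigma)=s\sigma$. For every choice of the steps $\xi_h$, the functions $V_h$ converge locally uniformly to the bounded viscosity solution of*
$$V_t+\inf_{a\in A}\Big\{b\cdot\nabla V+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2V)+s\,|\Sigma^\top\nabla V|+c\Big\}=0,\qquad V(T,\cdot)=\Psi .$$

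This is the risk-averse Hamilton–Jacobi–Bellman equation of Pichler and Schlotter (2020a), without discounting.

*Proof.* By Barles and Souganidis (1991), a monotone, stable and consistent scheme converges locally uniformly if the equation admits comparison between bounded semicontinuous sub- and supersolutions.

The scheme is monotone by A1, and $|V_h|\le\|\Psi\|_\infty+T\|c\|_\infty$ by A1 and A2. Let $u$ be smooth and bounded with bounded derivatives. The estimates in the proof of Proposition 6 show that $u(t+h,x+\xi)-u(t,x)$ has mean
$$h\big(u_t+b\cdot\nabla u+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2u)\big)+o(h).$$
Along every convergent sequence of $(t,x,a)$ it is a small risk of volatility $|\Sigma^\top\nabla u|$. Definition 4 and compactness of $A$ give consistency.

The same estimates show $V_h(t,\cdot)\le\psi+C_\psi(T-t)$ for small $h$ and every smooth $\psi\ge\Psi$ that is bounded together with its derivatives, and similarly from below. So both relaxed limits of $V_h$ attain the terminal value.

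Finally, $s|\Sigma^\top p|=\max_{|\vartheta|\le s}\Sigma\vartheta\cdot p$. The equation is thus an Isaacs equation with bounded Lipschitz coefficients. For such equations, bounded semicontinuous sub- and supersolutions that are ordered at $T$ are ordered throughout (Jakobsen and Karlsen, 2005). ∎

## 7 Summary

For bounded Lipschitz payoffs in the Black–Scholes model, nested law invariant convex risk measures have a limit that is independent of the discretization and continuous at maturity exactly if they are locally mean–variance. In the coherent case a single Sharpe ratio then describes the limit, also for American options and for controlled diffusions with bounded Lipschitz data.

For other tame families the limits fill the interval between two $g$-expectations, and the tree or the observation dates select a point in it. For tame spectral families this interval reaches down to the risk-neutral price. Equidistant, moment-matched trees of vanishing mesh reproduce the price of the deterministic grid for all divisible families of order at most two exactly if they converge in nested distance.

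## A Smooth approximate solutions

We record the standard regularization used in Section 3.2.

**Lemma 20.** *For $\Lambda,L,\varepsilon>0$ there is $C=C(\Lambda,L,\varepsilon,d,T)$ with the following property. Let $g$ be $L$-Lipschitz with $g(0)=0$, and let $f$ be bounded by $\Lambda$ and $\Lambda$-Lipschitz. Then there is a $C$-smooth function $u$ on $[0,T]\times\mathbb R^d$ with $|\nabla u|\le\Lambda$ and*
$$\big|u_r-\tfrac12\Delta u-g(\nabla u)\big|\le\varepsilon,\qquad\big|u(r,x)-\mathcal E_r^g\big(f(x+W_r)\big)\big|\le\varepsilon .$$
*It can be chosen to depend continuously on $f$ in the supremum norm.*

*Proof.* Let $\tilde f$ and $\tilde g$ be mollifications of $f$ and $g$, each within $\varepsilon/(1+T)$ of the original. Their derivatives of every positive order are bounded in terms of $\Lambda,L,\varepsilon,d,T$. With the heat semigroup $(P_r)$, consider
$$u(r)=P_r\tilde f+\int_0^rP_{r-t}\,\tilde g\big(\nabla u(t)\big)\,dt .$$
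Since $\|\nabla P_r\varphi\|_\infty\le r^{-1/2}\|\varphi\|_\infty$, Picard iteration gives a solution in $C_b^m$, locally in time, for every $m\ge1$.

The derivatives of order $m-1$ of $\tilde g(\nabla u)$ are bounded by a constant times $\|\nabla^mu\|_\infty$, plus terms that involve only lower derivatives. Induction on $m$ and Gronwall's lemma with the kernel $(r-t)^{-1/2}$ therefore bound all spatial derivatives on $[0,T]$. So the solution is global, and the equation $u_r=\frac12\Delta u+\tilde g(\nabla u)$ bounds its time derivatives.

By Itô's formula, $u(r,x)$ is the initial value of the backward equation with driver $\tilde g$ and terminal value $\tilde f(x+W_r)$. The comparison theorem then gives $|\nabla u|\le\Lambda$, the continuity in $f$ and the second estimate. ∎

If a Lipschitz driver $g'$ agrees with $g$ for $|z|\le\Lambda$, then $u$ is an approximate solution for $g'$ as well. Itô's formula and comparison show, as $\varepsilon\to0$, that $\mathcal E_r^g(f(x+W_r))=\mathcal E_r^{g'}(f(x+W_r))$. By (10) and (6), this equality extends to all payoffs with constant $\Lambda$, as stated in Section 2.2.
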